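# A Short Proof of the Stability of Compressive Principal Component Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract:** You and Wan showed that the convex program which splits a matrix into several incoherent low-complexity components is stable under bounded noise. We give a short, self-contained proof of their theorem. It combines two scalar inequalities: the usual subgradient inequality, and an estimate obtained by pairing the residual with a single test matrix. The error constant is explicit, and the proof covers equality in the certificate condition. Two examples show which parameters the constant cannot avoid.

**Keywords:** compressive principal component pursuit; decomposable norm; inexact certificate; stable recovery

## 1. Introduction

Many data matrices are sums of a few structured components. The best-known case is a low-rank matrix plus a sparse one, where convex optimization separates the two exactly under incoherence conditions [1,2]. Wright et al. [3] treated $\tau$ components through the program

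$$
\text{minimize}\ \sum_{i=1}^{\tau}\lambda_i\|X_i\|_{(i)}\qquad\text{subject to}\ \sum_{i=1}^{\tau}X_i=M, \tag{1}
$$

where $\lambda_i>0$ and each norm promotes one kind of structure. If the observation is $M=\sum_iX_{i,0}+Z_0$ with $\|Z_0\|_F\le\delta$, one solves instead

$$
\text{minimize}\ \sum_{i=1}^{\tau}\lambda_i\|X_i\|_{(i)}\qquad\text{subject to}\ \Big\|\sum_{i=1}^{\tau}X_i-M\Big\|_F\le\delta. \tag{2}
$$

Zhou et al. [4] proved that the error of (2) is $O(\delta)$ in the low-rank plus sparse case. You and Wan [5] extended this to any number of decomposable norms.

The proof in [5] first makes an inexact dual certificate exact, using a least-squares lemma from [3]. It then proves a growth estimate for perturbations with zero sum and a lower bound for a product of projections. Finally, it splits the error into three parts and bounds each. Another route is to correct the certificate and apply the general stability theory of Fadili et al. [6,7], which needs an exact certificate and a restricted injectivity estimate.

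Our proof needs no certificate correction, no reduction to zero-sum perturbations, and no three-part splitting. One inequality, Lemma 2, replaces them, and its proof uses only a $\tau\times\tau$ Gram matrix.

Several ingredients are standard. Inexact certificates are due to Gross [8]. Using one directly, by comparing the errors on and off the model subspace, follows [1,4] and most closely the $\ell_1$ argument of Foucart and Rauhut [9] (Theorem 4.33), which assumes a strict inequality between its parameters. The choice of subgradient in Lemma 1 is that of Candès and Recht [10]. Our test matrix is a multiple of the equiangular vector of least angle regression [11]. Our contribution is its use in Lemma 2, which lets the direct argument cover the full range of parameters in [5].

Section 2 states the theorem. Section 3 proves the two lemmas, and Section 4 combines them. Section 5 gives two examples concerning the constant, and Section 6 concludes.

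## 2. Notations and Main Results

### 2.1. Notations

We work in $\mathbb R^{m\times n}$ with $\langle X,Y\rangle=\operatorname{trace}(X^TY)$ and the Frobenius norm $\|\cdot\|_F$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_*$ for the nuclear norm, $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, and $\|\cdot\|_{(i)}^*$ for the dual of $\|\cdot\|_{(i)}$. The orthogonal projection onto a subspace $T$ is $\mathcal P_T$. The objective at a tuple $x=(X_i)$ is $\|x\|_\diamond=\sum_i\lambda_i\|X_i\|_{(i)}$.

Put $\lambda=\min_i\lambda_i$, and fix $K\ge1$ such that $\|X\|_{(i)}\le K\|X\|_F$ for all $i$ and $X$. These two numbers depend only on the program. For nuclear and $\ell_1$ norms one may take $K=\sqrt{mn}$.

The following definitions are those of [3,5].

**Definition 1 (Decomposable Norms).** *The norm $\|\cdot\|_{(i)}$ is decomposable at $X_{i,0}$, with subspace $T_i$ and matrix $Z_i\in T_i$, if $\mathcal P_{T_i^\perp}$ is nonexpansive for $\|\cdot\|_{(i)}^*$ and*

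$$
\partial\|\cdot\|_{(i)}(X_{i,0})=\{Y:\ \mathcal P_{T_i}Y=Z_i,\ \|\mathcal P_{T_i^\perp}Y\|_{(i)}^*\le1\}.
$$

**Definition 2 (Inexact Certificate).** *A matrix $\Lambda$ is an $(\alpha,\beta)$-inexact certificate for $x_0=(X_{i,0})$ if, for every $i$,*

$$
\|\mathcal P_{T_i}\Lambda-\lambda_iZ_i\|_F\le\alpha,\qquad\|\mathcal P_{T_i^\perp}\Lambda\|_{(i)}^*<\lambda_i\beta .
$$

We abbreviate

$$
\mu=\max_{i\ne j}\|\mathcal P_{T_i}\mathcal P_{T_j}\|,\qquad
\rho=\sqrt{\frac{\tau}{1-(\tau-1)\mu}},\qquad
\beta_0=\max_i\frac{\|\mathcal P_{T_i^\perp}\Lambda\|_{(i)}^*}{\lambda_i},
$$

with $\mu=0$ if $\tau=1$. Thus $\beta_0<\beta$, and $\rho\ge1$ whenever $(\tau-1)\mu<1$.

### 2.2. Main Results

The following is Theorem 1 of [5] with an explicit constant. Condition (3) is condition (4) of that paper. Independence of the subspaces $T_i$ need not be assumed separately.

**Theorem 1.** *Let each $\|\cdot\|_{(i)}$ be decomposable at $X_{i,0}$ and satisfy $\|\cdot\|_{(i)}\ge\|\cdot\|_F$. Suppose that $(\tau-1)\mu<1$ and that $x_0=(X_{i,0})$ has an $(\alpha,\beta)$-inexact certificate $\Lambda$ with*

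$$
\beta+\frac{\alpha\rho}{\lambda}\le1. \tag{3}
$$

*If $\|M-\sum_iX_{i,0}\|_F\le\delta$, then every solution $\hat x=(\hat X_i)$ of (2) satisfies*

$$
\sum_i\|\hat X_i-X_{i,0}\|_F\le\frac{26K\rho^3}{1-\beta_0}\,\delta. \tag{4}
$$

*In particular, $\sum_i\|\hat X_i-X_{i,0}\|_F^2\le C\delta^2$, with $C$ independent of $\delta$ and of the noise. If $\alpha>0$, one may take*

$$
C=\Big(26K(1-\beta)^2(\lambda/\alpha)^3\Big)^2. \tag{5}
$$

In [5] the constant is written $C(n,\tau,\alpha,\beta)$, and the norms and weights of the program are absorbed into it through inequality (8) there. With the same convention, (5) has this form: it involves neither the components, nor their subspaces, nor the certificate.

When $\alpha=0$, the constant also involves $\mu$, as does the constant produced by the proof in [5]. One can replace $\beta_0$ by $\beta$ in (4) unless $\beta=1$. Section 5 shows that these remaining dependences are necessary.

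## 3. Main Lemmas

Throughout this section the hypotheses of Theorem 1 hold. For an arbitrary tuple $h=(H_i)$, write

$$
A_i=\mathcal P_{T_i}H_i,\quad B_i=\mathcal P_{T_i^\perp}H_i,\quad a=\sum_i\|A_i\|_F,\quad b=\sum_i\|B_i\|_F,\quad R=\sum_iH_i .
$$

Put $d=\lambda(1-\beta_0)$. Since $0\le\beta_0<\beta$, condition (3) gives

$$
0\le\alpha\rho<d\le\lambda. \tag{6}
$$

The first lemma records what the certificate says about the objective.

**Lemma 1.** *We have $\|\Lambda\|_F\le\lambda K+\alpha$, and for every $h$,*

$$
\|x_0+h\|_\diamond-\|x_0\|_\diamond\ge\langle\Lambda,R\rangle-\alpha a+db .
$$

**Proof.** Choose $V_i$ with $\|V_i\|_{(i)}^*\le1$ and $\langle V_i,B_i\rangle=\|B_i\|_{(i)}$. By Definition 1, $Z_i+\mathcal P_{T_i^\perp}V_i$ is a subgradient at $X_{i,0}$. Hence

$$
\begin{aligned}
\lambda_i\big(\|X_{i,0}+H_i\|_{(i)}-\|X_{i,0}\|_{(i)}\big)-\langle\Lambda,H_i\rangle
&\ge\langle\lambda_iZ_i-\Lambda,A_i\rangle+\lambda_i\|B_i\|_{(i)}-\langle\Lambda,B_i\rangle\\
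&\ge-\alpha\|A_i\|_F+\lambda_i(1-\beta_0)\|B_i\|_{(i)}.
\end{aligned}
$$

The last term is at least $d\|B_i\|_F$. Summing over $i$ gives the second claim.

For the first claim, take $k$ with $\lambda_k=\lambda$. The matrix $Y=Z_k+\lambda^{-1}\mathcal P_{T_k^\perp}\Lambda$ is a subgradient of the norm $\|\cdot\|_{(k)}$, so $\langle Y,Y\rangle\le\|Y\|_{(k)}\le K\|Y\|_F$. Thus $\|Y\|_F\le K$, while $\|\Lambda-\lambda Y\|_F\le\alpha$. $\square$

The second lemma bounds $a$ in terms of $b$. It uses only the angles between the subspaces.

**Lemma 2.** *For every $h$,*

$$
a\le\rho\|R\|_F+\sqrt{\rho^2-1}\;b .
$$

**Proof.** Let $U_i=A_i/\|A_i\|_F$, with $U_i=0$ if $A_i=0$. Let $G$ be the symmetric $\tau\times\tau$ matrix with $G_{ii}=1$ and $G_{ij}=\langle U_i,U_j\rangle$ for $i\ne j$. The off-diagonal entries have modulus at most $\mu$, so by diagonal dominance every eigenvalue of $G$ is at least $1-(\tau-1)\mu=\tau/\rho^2$. With $\mathbf 1$ the all-ones vector, set

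$$
c=G^{-1}\mathbf 1,\qquad W=\sum_jc_jU_j .
$$

Every $v\in\mathbb R^\tau$ satisfies $\|\sum_jv_jU_j\|_F^2\le v^TGv$. Taking $v=c$ and $v=c-e_i$, where $e_i$ is the $i$-th coordinate vector, gives

$$
\|W\|_F^2\le\mathbf 1^TG^{-1}\mathbf 1\le\rho^2,\qquad
\|W-U_i\|_F^2\le\mathbf 1^TG^{-1}\mathbf 1-2+1\le\rho^2-1 .
$$

If $A_i\ne0$, then $\langle W,U_i\rangle=(Gc)_i=1$. So $\langle W,A_i\rangle=\|A_i\|_F$ for every $i$. Since $U_i\perp B_i$,

$$
a=\sum_i\langle W,A_i\rangle=\langle W,R\rangle-\sum_i\langle W-U_i,B_i\rangle .
$$

The Cauchy–Schwarz inequality finishes the proof. $\square$

## 4. Proof of Theorem 1

Take $h=\hat x-x_0$. Both tuples are feasible for (2) and $\hat x$ is optimal, so $\|R\|_F\le2\delta$ and $\|x_0+h\|_\diamond\le\|x_0\|_\diamond$. The two lemmas become

$$
db\le2\delta\|\Lambda\|_F+\alpha a,\qquad a\le2\rho\delta+\sqrt{\rho^2-1}\;b. \tag{7}
$$

**A. Bound on $b$.** Substitute the second inequality into the first. By Lemma 1 and (6),

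$$
\big(d-\alpha\sqrt{\rho^2-1}\big)\,b\le2\delta(\lambda K+\alpha+\alpha\rho)\le6\lambda K\delta .
$$

Since $\alpha\le d/\rho$, the coefficient of $b$ is at least $d\big(1-\sqrt{1-\rho^{-2}}\big)\ge d/(2\rho^2)$. Therefore $b\le12K\rho^2\delta/(1-\beta_0)$.

**B. Bound on the error.** By the second inequality of (7),

$$
\sum_i\|H_i\|_F\le a+b\le2\rho\delta+2\rho b\le\frac{26K\rho^3}{1-\beta_0}\,\delta .
$$

This is (4), and squaring it bounds $\sum_i\|H_i\|_F^2$. If $\alpha>0$, then (3) gives $\rho\le\lambda(1-\beta)/\alpha$ and $1-\beta_0>1-\beta>0$, which yields (5). $\square$

**Remark 1.** The proof in [5] divides by $1-\beta-\alpha\rho/\lambda$, which vanishes when (3) is an equality. Using the strictness in Definition 2 repairs this, but the constant then depends on the gap $\beta-\beta_0$. Our constant does not, because the coefficient of $b$ in Lemma 2 is $\sqrt{\rho^2-1}$ rather than $\rho$.

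**Remark 2.** With $\delta=0$, Theorem 1 shows that $x_0$ is the unique solution of (1) for $M=\sum_iX_{i,0}$. This is Lemma 1 of [5].

**Remark 3.** In Proposition 4 of [4], one has $\tau=2$, $m=n$, $\lambda=n^{-1/2}$, $\mu\le1/2$, and a $(\lambda/4,1/2)$-inexact certificate. Then $\rho\le2$ and (3) holds, with equality if $\mu=1/2$. Taking $K=n$ bounds the error by $416\,n\delta$. This is the order obtained in [4], with a larger numerical factor.

## 5. Examples

The examples below are not used in the proof. They show that no version of Theorem 1 can omit the dependences described in Section 2.2.

**Example 1 (dependence on $\mu$ and on the weights).** Consider the objective $5\|L\|_*+4\|S\|_1$ on $2\times2$ matrices, and let $E_{11}$ be the first matrix unit. For small $\varepsilon>0$, put

$$
u=(1,\varepsilon)^T,\qquad L_0=u\,(4,3),\qquad S_0=E_{11}.
$$

Then $T_2$ is spanned by $E_{11}$, and $T_1^\perp$ is spanned by $N=(-\varepsilon,1)^T(-3,4)$. Since $N_{11}\ne0$, we have $\mu<1$. The matrix

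$$
\Lambda=\frac{L_0}{\sqrt{1+\varepsilon^2}}+\frac{4}{3\varepsilon}\Big(1-\frac1{\sqrt{1+\varepsilon^2}}\Big)N
$$

satisfies $\mathcal P_{T_1}\Lambda=5Z_1$ and $\Lambda_{11}=4$. As $\varepsilon\to0$, the coefficient of $N$ tends to $0$ and $\beta_0\to3/4$. So $\Lambda$ is a $(0,4/5)$-inexact certificate for small $\varepsilon$.

Now put $t=25\varepsilon/(3+4\varepsilon)$, $\delta=\sqrt{50}\,\varepsilon t$, and

$$
Q=\begin{pmatrix}4&3\\-3&4\end{pmatrix},\quad
\hat L=u\,(4-t,3),\quad \hat S=(1+t-\varepsilon t)E_{11},\quad M=\hat L+\hat S+\varepsilon tQ .
$$

The residual $\varepsilon tQ$ and the noise

$$
M-L_0-S_0=\varepsilon t\begin{pmatrix}3&3\\-4&4\end{pmatrix}
$$

both have Frobenius norm $\delta$. The matrix $Q/5$ is orthogonal and $\hat L=\frac{3}{3+4\varepsilon}uu^TQ$, so $\langle Q,\hat L\rangle=5\|\hat L\|_*$. Every feasible pair therefore satisfies

$$
5\|L\|_*+4\|S\|_1\ge\langle Q,L+S\rangle\ge\langle Q,M\rangle-\delta\|Q\|_F=5\|\hat L\|_*+4\|\hat S\|_1 .
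$$

Thus $(\hat L,\hat S)$ solves (2), yet $\|\hat L-L_0\|_F/\delta\ge1/(\sqrt{50}\,\varepsilon)\to\infty$. For $\alpha=0$, the constant must therefore depend on $\mu$, even for a fixed program.

Multiplying both weights and $\Lambda$ by a large number leaves the minimizers unchanged and makes (3) hold for any prescribed $\alpha>0$. So the constant in (5) cannot be made independent of the weights.

**Example 2 (dependence on $\beta_0$ when $\beta=1$).** Consider $\|L\|_*+\|S\|_1$ on $1\times2$ matrices. Let $L_0=(\cos\theta,\sin\theta)$ and $S_0=0$, with $0<\theta<\pi/4$. Here $T_1$ is the whole space, $T_2=\{0\}$, and $\mu=0$. The matrix $\Lambda=L_0$ is a $(0,1)$-inexact certificate with $\beta_0=\cos\theta$.

Take $M=(1,0)$ and $\delta=\|M-L_0\|_F<1$. Every feasible pair has objective at least $\|L+S\|_F\ge1-\delta$, so $(0,(1-\delta)M)$ solves (2). Its error is at least $1$, while $\delta\to0$ as $\theta\to0$.

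## 6. Conclusions

The stability theorem of You and Wan follows from the two scalar inequalities in (7). The proof uses the inexact certificate as given, includes the case of equality in (3), and yields exact recovery as a special case. For a fixed program and $\alpha>0$, one explicit constant serves all decompositions that satisfy the hypotheses with the given $\alpha$ and $\beta$.

## References

1. Candès, E.J.; Li, X.; Ma, Y.; Wright, J. Robust principal component analysis? *J. ACM* **2011**, *58*, 11.
2. Chandrasekaran, V.; Sanghavi, S.; Parrilo, P.A.; Willsky, A.S. Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optim.* **2011**, *21*, 572–596.
3. Wright, J.; Ganesh, A.; Min, K.; Ma, Y. Compressive principal component pursuit. *arXiv* **2012**, arXiv:1202.4596.
4. Zhou, Z.; Li, X.; Wright, J.; Candès, E.J.; Ma, Y. Stable principal component pursuit. *arXiv* **2010**, arXiv:1001.2363.
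5. You, Q.; Wan, Q. Stable analysis of compressive principal component pursuit. *Algorithms* **2017**, *10*, 29.
6. Fadili, J.M.; Peyré, G.; Vaiter, S.; Deledalle, C.-A.; Salmon, J. Stable recovery with analysis decomposable priors. *arXiv* **2013**, arXiv:1304.4407.
7. Fadili, J.; Nghia, T.T.A.; Tran, T.T.T. Sharp, strong and unique minimizers for low complexity robust recovery. *arXiv* **2021**, arXiv:2111.05444.
8. Gross, D. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory* **2011**, *57*, 1548–1566.
9. Foucart, S.; Rauhut, H. *A Mathematical Introduction to Compressive Sensing*; Birkhäuser: New York, NY, USA, 2013.
10. Candès, E.J.; Recht, B. Simple bounds for recovering low-complexity models. *arXiv* **2011**, arXiv:1106.1474.
11. Efron, B.; Hastie, T.; Johnstone, I.; Tibshirani, R. Least angle regression. *Ann. Stat.* **2004**, *32*, 407–499.
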